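# The Price of Adaptive Contamination in Testing and Estimation: A Midpoint Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many more samples testing and estimation require when the adversary who contaminates the data may first look at them. Suppose that a problem over a finite domain $\mathcal X$ can be solved from $n$ independent draws of any distribution within total variation distance $\eta\ge 1/n$ of the truth. We first show that $O(n^2(1+\eta\log|\mathcal X|))$ samples suffice against an adversary who inspects the sample and replaces an $\eta$ fraction of it. The contamination rate is unchanged, and the estimation error at most doubles. The best previous bound was $O(n^4\log^2|\mathcal X|)$. We then prove a lower bound for all algorithms, which shows that the worst-case sample complexity is $\Theta(n^2\log|\mathcal X|)$ for every fixed $\eta\le1/4$ and $|\mathcal X|\ge n^2$. On infinite domains, we show that exactly half of a small contamination rate can be retained in general.

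## 1 Introduction

Robust statistics has two standard models of data in which an $\eta$ fraction of the points has been replaced [7]. In the *oblivious* model, the adversary chooses a distribution within total variation distance $\eta$ of the true one, and the learner samples from it. In the *adaptive* model, also called strong contamination or nasty noise, a clean sample is drawn first, and the adversary edits it after reading it. Guarantees in the first model are often easier to prove, because the data remain independent. The second model is the relevant one when an attacker has access to the data set.

Blanc, Lange, Malik and Tan [4] asked whether every guarantee against an oblivious adversary can be upgraded to the adaptive one. Canonne, Hopkins, Li, Liu and Narayanan [6] showed that an upgrade has a cost. For Gaussian mean testing, $n$ samples against their oblivious adversary can become $\widetilde\Omega(n^{4/3})$ against the adaptive one. Blanc and Valiant [5] then proved that $O(n^4\log^2|\mathcal X|)$ samples always suffice on a domain $\mathcal X$. These results leave two questions open for the models above. The first is the true exponent of $n$. The second is whether the dependence on the domain is necessary and, if so, with what power.

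In this paper, we answer both questions for hypothesis testing and for estimation in an arbitrary metric. Two clean samples can be confused by the adaptive adversary only if they differ in at most a $2\eta$ fraction of their entries. We run the original algorithm at their *midpoint*, where a fair coin decides which of the two samples supplies each entry. Every clean point keeps at least half of its weight there, and this makes the error probability insensitive to individual clean points. We use this to turn the midpoint into an oblivious contamination, one fresh point at a time, at the same rate. Our contributions are the following.

- We give a black-box reduction from the adaptive model to the oblivious one with $O(n^2(1+\eta\log|\mathcal X|))$ samples, for $\eta\ge1/n$. It loses nothing in the contamination rate. It loses nothing in accuracy for tests and real-valued parameters, and at most a factor of two for general metrics.
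- We construct testing problems on which every algorithm needs $\Omega(\eta n^2\log|\mathcal X|)$ samples. The two bounds agree up to a universal constant when $|\mathcal X|\ge n^2$ and $\max\{C/\sqrt n,\,1/\log|\mathcal X|\}\le\eta\le1/4$.
- We locate the rate at which the domain starts to matter. For $\eta\le 1/10$, oblivious testability at rate $\eta$ implies adaptive testability at rate $\eta'$ on all countable domains if and only if $\eta'\le\eta/2$.

Section 2 reviews earlier work, and Section 3 defines the models. Section 4 contains the reduction and the lower bound, which Section 5 applies to three settings. Section 6 discusses limitations and open questions.

## 2 Related Work

### 2.1 Adaptive and Oblivious Adversaries

Blanc et al. [4] proved the equivalence of the two kinds of adversary for statistical query algorithms, and for adversaries that only add points. Blanc and Valiant [5] proved it for all adversaries defined by a transport cost. They showed that running the algorithm on a random subsample of $O(n^4\log^2 d/\varepsilon^4)$ points changes its worst-case behavior by at most $\varepsilon$, where $d$ is the number of values to which a point can be moved. In our setting $d=|\mathcal X|$. Their reduction is efficient and covers every statistical task. Ours covers testing and estimation, and is concerned only with sample size.

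The known lower bounds are weaker than ours or concern other models. Besides the separation in [6], Blanc and Valiant [5] gave a nearly quadratic separation for adversaries that only delete points. The bounds of order $\widetilde\Omega(n\log|\mathcal X|)$ in [4, 5] apply only to the subsampling reduction. Lechner, Bie and Kamath [10] separated the two kinds of additive adversary on an infinite domain. Our hard instances share with [4, 10] the idea of contaminating points that carry information about the clean ones. Vallinayagam, Pensia and Jog [17] compared the models for tests between two known distributions, allowing constant-factor changes in the rate.

### 2.2 Minimax Learning and Robust Estimation

The worst-case expectation of a function over a Wasserstein ball has a dual form with one multiplier [9]. Lee and Raginsky [12] derived risk bounds from uniform convergence of the functions in this dual form. Tu, Zhang and Tao [16] did so for pointwise adversarial perturbations by treating them as transport maps. We use this technique for the discrete metric, where the dual function is a truncation. Our objective is a polynomial of degree $n$ in the distribution, so we apply the technique to its derivative.

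Our estimator searches for a well-behaved sample near its input. This is the minimum distance principle of Donoho and Liu [8], which also underlies estimators based on resilience [15].

### 2.3 Sampling Dense Optimization Problems

The best attack on a sample solves a dense optimization problem of arity $n$ on random variables. How the optimum of such a problem compares with its population value was studied by Alon et al. [1]. Recent work treats large arity [3] and improves the dependence on accuracy at fixed arity [2]. Mathieu and Schudy [13] extended a solution from a sample by assigning further variables greedily, and our proof of Theorem 1 uses a greedy extension of this kind. The quadratic dependence on $n$ comes from a variance bound at the midpoint (Lemmas 2 and 3).

## 3 Problem Setup

Let $\mathcal X$ be a finite set with at least two elements. An *estimation problem* consists of a family $\mathcal D$ of distributions on $\mathcal X$, a metric space $(\Theta,d)$, and a parameter $\theta:\mathcal D\to\Theta$. A *testing problem* is the case $\Theta=\{0,1\}$ with required accuracy $r=0$. Both hypotheses may be composite, and algorithms may be randomized.

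We write $d_H$ for the Hamming distance, $Dg=\mathbb E_{X\sim D}\,g(X)$, and $a\vee b=\max\{a,b\}$. Logarithms are natural unless a base is shown. The letter $C$ denotes a universal constant that may change between occurrences.

**Definition 1** (Oblivious Contamination). An algorithm $A:\mathcal X^n\to\Theta$ has *accuracy $r$ and error $\delta$ under oblivious $\eta$-contamination* if, for all $D\in\mathcal D$ and all $Q$ with $\mathrm{TV}(Q,D)\le\eta$,
$$\Pr_{Z\sim Q^n}\big[d(A(Z),\theta(D))>r\big]\le\delta .$$

**Definition 2** (Adaptive Contamination). An algorithm $A':\mathcal X^m\to\Theta$ has *accuracy $r$ and error $\delta$ under adaptive $\eta$-contamination* if
$$\Pr\big[d(A'(S^\circ),\theta(D))>r\big]\le\delta$$
for all $D\in\mathcal D$ and all random pairs $(S,S^\circ)$ with $S\sim D^m$ and $d_H(S,S^\circ)\le\eta m$. The internal randomness of $A'$ is independent of $(S,S^\circ)$.

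Throughout, $0<\eta\le1/2$ and
$$\ell:=1+\Big(\eta+\frac1n\Big)\log|\mathcal X| .$$
We assume that the output law of $A$ does not depend on the order of its input. Shuffling the input achieves this and does not affect Definition 1.

## 4 Main Results

We first reduce adaptive robustness to the behavior of $A$ at midpoints of samples. We then prove a uniform convergence bound for the effect of a single point at a midpoint, and use it to compare midpoints with oblivious contaminations. The upper and lower bounds on the sample size come last.

### 4.1 Midpoints and Certified Samples

Let $x,x'\in\mathcal X^k$ with $k\ge n$. Draw distinct indices $I_1,\dots,I_n\in[k]$ uniformly at random. Let $Z_j$ be $x_{I_j}$ or $x'_{I_j}$ according to an independent fair coin. We denote the law of $(Z_1,\dots,Z_n)$ by $\mathrm{Mid}(x,x')$. It is symmetric in $x$ and $x'$.

Fix an algorithm $A$ and an accuracy $r$. We call a pair $(x,t)\in\mathcal X^m\times\Theta$ *certified* if
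$$\Pr_{Z\sim\mathrm{Mid}(x,x')}\big[d(A(Z),t)>r\big]<\frac12\qquad\text{for all }x'\text{ with }d_H(x,x')\le2\eta m .$$

**Lemma 1.** *If $(x,t)$ and $(x',t')$ are certified and $d_H(x,x')\le2\eta m$, then $d(t,t')\le2r$.*

*Proof.* Under $\mathrm{Mid}(x,x')=\mathrm{Mid}(x',x)$, each of the events $d(A(Z),t)\le r$ and $d(A(Z),t')\le r$ has probability greater than $1/2$. They therefore intersect, and the triangle inequality applies. ∎

It remains to show that a clean sample, paired with the true parameter, is likely to be certified. For a symmetric function $f:\mathcal X^n\to[0,1]$, define
$$R_f(x,x'):=\mathbb E_{Z\sim\mathrm{Mid}(x,x')}f(Z),\qquad V_f(x):=\max_{x':\,d_H(x,x')\le2\eta m}R_f(x,x'),$$
where $x\in\mathcal X^m$ in the second definition. When $f(z)$ is the probability that $A(z)$ is farther than $r$ from $t$, the pair $(x,t)$ is certified exactly when $V_f(x)<1/2$.

### 4.2 Uniform Convergence at the Midpoint

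The effect of one point is described by the *response function*
$$\varphi_{x,x'}(z):=\mathbb E_{Z\sim\mathrm{Mid}(x,x')}\,f(z,Z_1,\dots,Z_{n-1}).$$
A constant fraction of the arguments $Z_j$ are uniformly chosen points of $x$, whatever $x'$ is. Averaging over them gives the response a variance of order $1/n$ on the sample. The next lemma transfers such a bound to the population, uniformly over the values of the other arguments.

**Lemma 2.** *Let $s\ge1$ and $N\ge4s$, and let $Y_1,\dots,Y_N$ be independent with law $D$. Let $(h_b)$ be a finite family of symmetric functions $\mathcal X^s\to[0,1]$, with weights $c(b)$ satisfying $\sum_be^{-c(b)}\le1$. Let $g_b(z)$ be the average of $h_b(z,Y_T)$ over all $T\subseteq[N]$ of size $s-1$. Then*
$$\mathbb E\max_b\Big\{\mathrm{Var}_D(g_b)-\frac{6c(b)}N\Big\}\le\frac2s .$$

Appendix A gives the proof. The lemma leads to the following bound, in which the rate does not deteriorate as $n$ grows.

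**Lemma 3.** *Let $k\ge16n^2\ell$, let $S\sim D^k$, and let $P_k$ be the empirical distribution of $S$. Define*
$$\Delta_k:=\sup\Big\{(P_k-D)(\varphi_{S,x'}\vee\tau):\ \tau\in[0,1],\ d_H(S,x')\le\Big(4\eta+\frac1n\Big)k\Big\}.$$
*Then $\mathbb E\Delta_k\le C\sqrt{\ell/k}$.*

Appendix B gives the proof. The choice $\tau=0$ covers the response function itself, and $\tau=1$ shows that $\Delta_k\ge0$.

### 4.3 From Midpoints to Oblivious Contamination

**Theorem 1.** *For every symmetric $f:\mathcal X^n\to[0,1]$, every distribution $D$, and every $m\ge16n^2\ell$,*
$$\mathbb E_{S\sim D^m}V_f(S)\le\max_{Q:\,\mathrm{TV}(Q,D)\le\eta}\mathbb E_{Q^n}f+Cn\sqrt{\frac{\ell}{m}} .$$

*Proof.* Put $\beta=2\eta$. Let $S=(X_1,\dots,X_m)$, and let $(X_1',\dots,X_m')$ attain $V_f(S)$. Mark the indices at which the two sequences differ. We extend both sequences to infinite ones. Let $R_k$ and $\varphi_k$ denote $R_f$ and the response function of their first $k$ terms, so that $R_m=V_f(S)$. Let $\mathcal F_k$ be the history up to step $k$.

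*The extension.* Given $\mathcal F_k$, let $\tau$ be a $\beta$-quantile of $\varphi_k$ under $D$, chosen among the values of $\varphi_k$. There is a function $u:\mathcal X\to[0,1]$ with $Du=\beta$ that equals $1$ on $\{\varphi_k<\tau\}$ and $0$ on $\{\varphi_k>\tau\}$. Let $y$ maximize $\varphi_k$, and put $\lambda=\varphi_k(y)-\tau\in[0,1]$.

Draw $X_{k+1}\sim D$ independently of $\mathcal F_k$. With probability $u(X_{k+1})$, mark the index $k+1$ and set $X'_{k+1}=y$. Otherwise set $X'_{k+1}=X_{k+1}$.

The $X_i$ are independent with law $D$, and each new index is marked with conditional probability $\beta$. Hence the number $N_k$ of marked indices in $[k]$ is at most $\beta m$ plus a $\mathrm{Bin}(k-m,\beta)$ variable. The variance of that variable is at most $\beta k$, so
$$\mathbb E\Big(\frac{N_k}k-\beta\Big)_+\le\frac1{\sqrt k},\qquad \Pr\Big[N_k>\Big(2\beta+\frac1n\Big)k\Big]\le\frac{\beta k}{(\beta k+k/n)^2}\le\frac n{4k}.\tag{1}$$

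*One step.* The index $k+1$ belongs to a random $n$-subset of $[k+1]$ with probability $n/(k+1)$. By the symmetry of $f$,
$$R_{k+1}-R_k=\frac n{k+1}\Big(\frac{\varphi_k(X_{k+1})+\varphi_k(X'_{k+1})}2-R_k\Big).\tag{2}$$
By construction,
$$\mathbb E[\varphi_k(X_{k+1})\mid\mathcal F_k]=D\varphi_k,\qquad \mathbb E[\varphi_k(X'_{k+1})\mid\mathcal F_k]=D(\varphi_k\vee\tau)+\lambda\beta .\tag{3}$$

To bound $R_k$, condition on the first index drawn. The other $n-1$ indices must avoid it, which changes their law by at most $n/k$ in total variation. Also,
$$\varphi_k(X_i')\le(\varphi_k(X_i)\vee\tau)+\lambda\mathbf 1[X_i'\ne X_i]$$
for every $i$. This is weak duality for the discrete metric. It follows that
$$R_k\le\frac1{2k}\sum_{i\le k}\big(\varphi_k(X_i)+\varphi_k(X_i')\big)+\frac nk\le\frac12\Big(P_k\varphi_k+P_k(\varphi_k\vee\tau)+\lambda\frac{N_k}k\Big)+\frac nk .\tag{4}$$

Combining (2), (3) and (4),
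$$\mathbb E[R_k-R_{k+1}\mid\mathcal F_k]\le\frac n{k+1}\Big[\frac{(P_k-D)\varphi_k+(P_k-D)(\varphi_k\vee\tau)}2+\Big(\frac{N_k}k-\beta\Big)_++\frac nk\Big].$$
The first term in the bracket is at most $\Delta_k$ when $N_k\le(2\beta+1/n)k$, and it is always at most $1$. By Lemma 3, (1), and $n/k\le k^{-1/2}$,
$$\mathbb ER_k-\mathbb ER_{k+1}\le Cn\sqrt\ell\,k^{-3/2}.$$
Summing gives
$$\mathbb ER_m\le\mathbb ER_k+Cn\sqrt{\ell/m}\qquad\text{for all }k\ge m.\tag{5}$$

*The limit.* Let $Q_k$ be the average of the empirical distributions of $(X_i)_{i\le k}$ and $(X'_i)_{i\le k}$. Comparing sampling with and without replacement gives $R_k\le\mathbb E_{Q_k^n}f+n^2/k$. Since $\mathcal X$ is finite,
$$\mathrm{TV}(Q_k,D)\le\mathrm{TV}(P_k,D)+\frac{N_k}{2k}\longrightarrow\eta\qquad\text{almost surely}.$$
The map $Q\mapsto\mathbb E_{Q^n}f$ is continuous on the compact simplex. Therefore $\limsup_k\mathbb ER_k\le\max_{\mathrm{TV}(Q,D)\le\eta}\mathbb E_{Q^n}f$. Letting $k\to\infty$ in (5) proves the theorem. ∎

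**Remark 1.** The sequence $(X_i')$ spends twice the allowed budget, and the midpoint uses each change with probability one half. The limiting contamination thus has rate at most $\eta$, and no slack in the rate is needed.

### 4.4 Sample Complexity Bounds

**Theorem 2.** *Suppose that $A$ uses $n$ samples and has accuracy $r$ and error $1/3$ under oblivious $\eta$-contamination. Let $\delta\in(0,1)$ and*
$$m\ge Cn^2\Big(\ell+\log\frac1\delta\Big).$$
*Then there is an algorithm $A'$ that uses $m$ samples and has accuracy $2r$ and error $\delta$ under adaptive $\eta$-contamination. It does not depend on the family $\mathcal D$.*

*Proof.* On input $S^\circ$, the algorithm $A'$ finds a certified pair $(x,t)$ with $d_H(x,S^\circ)\le\eta m$ and outputs $t$. Its output is arbitrary if no such pair exists.

Fix $D\in\mathcal D$, and let $f(z)=\Pr[d(A(z),\theta(D))>r]$. For a large enough constant, Theorem 1 gives $\mathbb EV_f(S)\le1/3+1/12$.

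Changing one entry of $x$ changes $V_f(x)$ by at most $n/m$. To see this, write the new value into the same position of an optimal $x'$. The Hamming distance does not increase, and that position is drawn with probability $n/m$. McDiarmid's inequality [14] now gives
$$\Pr[V_f(S)\ge1/2]\le\exp\Big(-\frac m{72n^2}\Big)\le\delta .$$

Outside this event, $(S,\theta(D))$ is certified, so $A'$ finds some pair $(x,t)$. We have $d_H(x,S)\le2\eta m$, and Lemma 1 gives $d(t,\theta(D))\le2r$. ∎

The next theorem is the matching lower bound. It holds even if the adaptive adversary has a somewhat smaller budget than the oblivious one.

**Theorem 3.** *There are universal constants $c_0,\delta_0>0$ with the following property. Suppose that $\eta\le1/4$, $\gamma\ge0$, $|\mathcal X|\ge n^2$, and*
$$\zeta:=\max\{\gamma,\,20/\sqrt n\}\le10^{-6}\eta .$$
*Then there is a testing problem on $\mathcal X$ such that:*

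1. *Some test with $n$ samples has error at most $1/50$ under oblivious $\eta$-contamination.*
2. *Every test with $m\le c_0\,\eta n\log|\mathcal X|/\zeta^2$ samples has worst-case error at least $\delta_0$ under adaptive $(\eta-\gamma)$-contamination. If also $m\ge n$, its worst-case error is at least $0.47$.*

Appendix C gives the proof.

**Remark 2.** At $\gamma=0$ the bound is of order $\eta n^2\log|\mathcal X|$. The ratio $m/n$ is then of order $\eta n\log|\mathcal X|$, the number of bits that the adversary can write into a sample of size $n$.

## 5 Example Bounds

We now apply these results to testing, to estimation from continuous data, and to infinite domains.

### 5.1 Hypothesis Testing

Consider all testing problems on $\mathcal X$ that have an $n$-sample test with error $1/3$ under oblivious $\eta$-contamination. Let $m^*(n,\eta,\mathcal X)$ be the least integer such that, for every $m\ge m^*$, each of them has an $m$-sample test with error $1/3$ under adaptive $\eta$-contamination.

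**Corollary 1.** *If $|\mathcal X|\ge n^2$ and $\max\{C/\sqrt n,\,1/\log|\mathcal X|\}\le\eta\le1/4$, then*
$$m^*(n,\eta,\mathcal X)=\Theta\big(\eta n^2\log|\mathcal X|\big),$$
*with universal constants.*

*Proof.* In this range $\ell\le3\eta\log|\mathcal X|$. Apply Theorem 2 with $r=0$ and Theorem 3 with $\gamma=0$. ∎

**Remark 3.** When $|\mathcal X|\ge n^2$, every fixed $\eta\le1/4$ satisfies the condition for large $n$. The same two theorems give the same order if one asks only for a single sample size at which the error is at most a fixed $\delta<\delta_0$.

### 5.2 Estimation from Continuous Data

Let the domain be an arbitrary measurable space. We say that $A$ *reads $b$ bits per point* if it sees each point only through a fixed measurable map $q$ with at most $2^b$ values.

**Corollary 2.** *If $A$ reads $b\ge1$ bits per point, then Theorem 2 holds with $\ell=1+(\eta+1/n)b$. If $\Theta=\mathbb R^p$ with the maximum norm, then the accuracy $2r$ can be replaced by $r$.*

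*Proof.* Let $\bar D$ be the law of $q(X)$ for $X\sim D$. Any distribution $\bar Q$ on the range of $q$ is the image of some $Q$ with $\mathrm{TV}(Q,D)=\mathrm{TV}(\bar Q,\bar D)$. To construct $Q$, keep the conditional law of $D$ on each fiber of $q$, and use an arbitrary point in each fiber of mass zero. The proof of Theorem 2 therefore applies on the range of $q$.

For the second claim, collect all $t$ that occur in a certified pair $(x,t)$ with $d_H(x,S^\circ)\le\eta m$. This set has diameter at most $2r$ by Lemma 1, and it contains $\theta(D)$ with probability at least $1-\delta$. Output the center of its bounding box. ∎

### 5.3 Infinite Domains

Without a bound on the domain or the precision, part of the contamination rate must be given up.

**Corollary 3.** *Let $0<\eta'\le\eta\le1/10$.*

1. *Suppose $\eta'\le\eta/2$. If a testing problem on a countable domain has an $n$-sample test with error $1/3$ under oblivious $\eta$-contamination, then it has an $O(n^4)$-sample test with error $1/3$ under adaptive $\eta'$-contamination.*
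2. *Suppose $\eta'>\eta/2$. There is a testing problem on a countable domain whose optimal error tends to $0$ with the sample size under oblivious $\eta$-contamination. Under adaptive $\eta'$-contamination, its optimal error is at least $\delta_0$ for every sample size and tends to $1/2$.*

Appendix D gives the proof. Part 1 is a short consequence of the theorem of Blanc and Valiant [5], and is included to show that the threshold in part 2 is exact.

## 6 Conclusions

For testing and estimation at a fixed contamination rate, letting the adversary see the sample raises the sample size from $n$ to $\Theta(n^2\log|\mathcal X|)$ in the worst case. The result has two limitations. The reduction searches over samples and is not computationally efficient. It also compares candidate answers in pairs, so it does not cover tasks such as list decoding, where answers that are compatible in pairs need not be compatible as a whole.

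Two ranges of parameters remain open. Our bounds do not match for rates below $\max\{n^{-1/2},1/\log|\mathcal X|\}$. For a gap $\gamma\gg n^{-1/2}$ between the two rates, Theorem 3 gives a lower bound of order $\eta n\log|\mathcal X|/\gamma^2$, and we have not proved a matching upper bound.

## Appendix A: Proof of Lemma 2

We use two elementary facts. First, if $\mathbb Ee^{W_b}\le1$ for every $b$ and $\sum_be^{-c(b)}\le1$, then Jensen's inequality gives
$$\mathbb E\max_b\{W_b-c(b)\}\le\log\sum_b\mathbb Ee^{W_b-c(b)}\le0.\tag{A.1}$$

Second, let $T$ be a uniformly random $s$-subset of $[p]$, let $h(T)\in[0,1]$, and put $a_j=\mathbb E[h(T)\mid j\in T]-\mathbb Eh(T)$. Then
$$v:=\frac1p\sum_ja_j^2\le\frac1{4s}.\tag{A.2}$$
Indeed, $\sum_ja_j=0$. So $L=\sum_{j\in T}a_j$ has mean zero and, by sampling without replacement, variance at most $sv$. Also $\mathrm{Cov}(h(T),L)=sv$ and $\mathrm{Var}\,h(T)\le1/4$. The Cauchy–Schwarz inequality gives $sv\le\frac12\sqrt{sv}$, which is (A.2).

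Now let $i$ range over $\lceil N/2\rceil\le i<N$. There are $K=\lfloor N/2\rfloor\ge N/3$ such indices. Define $g_b^i$ in the same way as $g_b$, using only $Y_1,\dots,Y_i$. Let $U_b^i$ be the average of $h_b(Y_T)$ over the $s$-subsets $T$ of $[i]$. Put
$$\xi_b^i=\big(g_b^i(Y_{i+1})-U_b^i\big)^2\in[0,1],\qquad \bar\xi_b^i=\mathbb E[\xi_b^i\mid Y_1,\dots,Y_i]\ge\mathrm{Var}_D(g_b^i).$$
Since $e^{-t}\le1-t/2$ on $[0,1]$, successive conditioning shows that for every fixed $b$,
$$\mathbb E\exp\sum_i\Big(\frac{\bar\xi_b^i}2-\xi_b^i\Big)\le1.$$

Let $b^*$ attain the maximum in the lemma, with ties broken in a fixed order. It depends only on the multiset $\{Y_1,\dots,Y_N\}$. By (A.1),
$$\frac12\sum_i\mathbb E\,\mathrm{Var}_D(g^i_{b^*})\le\sum_i\mathbb E\,\xi^i_{b^*}+\mathbb E\,c(b^*).\tag{A.3}$$

Given the multiset, $b^*$ is fixed and the order of the sample is uniformly random. So $g^i_{b^*}$ has conditional mean $g_{b^*}$, and convexity of the variance gives
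$$\mathbb E\,\mathrm{Var}_D(g^i_{b^*})\ge\mathbb E\,\mathrm{Var}_D(g_{b^*}).$$

For the right side of (A.3), we have
$$g_b^i(Y_{i+1})-U_b^{i+1}=\Big(1-\frac s{i+1}\Big)\big(g_b^i(Y_{i+1})-U_b^i\big),$$
and $s/(i+1)\le1/2$. Condition on the multiset of the first $i+1$ points and on all later points. This fixes $b^*$ and makes $Y_{i+1}$ a uniformly random one of those $i+1$ points. By (A.2) with $p=i+1$,
$$\mathbb E\,\xi^i_{b^*}\le4\,\mathbb E\big(g^i_{b^*}(Y_{i+1})-U^{i+1}_{b^*}\big)^2\le\frac1s .$$

Substituting both bounds into (A.3) gives $\mathbb E\,\mathrm{Var}_D(g_{b^*})\le2/s+2\,\mathbb Ec(b^*)/K$. The weights are nonnegative and $K\ge N/3$, so the lemma follows. ∎

## Appendix B: Proof of Lemma 3

We use the contraction principle [11] in the following form. If $\mathcal T\subset\mathbb R^p$ is bounded, $\psi$ is $1$-Lipschitz, and the $\sigma_i$ are independent uniform signs, then
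$$\mathbb E\sup_{t\in \mathcal T}\sum_i\sigma_i\psi(t_i)\le\mathbb E\sup_{t\in \mathcal T}\sum_i\sigma_it_i.$$

Write $S=(X_1,\dots,X_k)$. Split $[k]$ into sets $B$ and $B'$, each of size at least $k/3$, with empirical distributions $P_B$ and $P_{B'}$. Since $P_k$ is a convex combination of these two, it suffices to prove the bound with $P_B$ in place of $P_k$. For $i\in B$, let $\tilde X_i$ be an independent copy of $X_i$. For $i\in B'$, put $\tilde X_i=X_i$.

*Step 1: a class containing all response functions.* Consider the $n-1$ draws that define $\varphi_{S,x'}$. Call a draw *free* if its index lies in $B'$ and its coin selects $S$. Let $J$ be the set of indices of the other draws, and let $\omega$ consist of $J$ and the coins of those draws. The law of $\omega$ does not depend on the data.

Put $s=n-|J|$. Given $\omega$, the free indices form a uniformly random $(s-1)$-subset of $B'\setminus J$.

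For $n\ge2$, the number $s-1$ of free draws has mean $\nu\ge(n-1)/6$. Its variance is at most $\nu$, because it is a sum of negatively correlated indicators. Hence
$$\mathbb E_\omega\frac1s\le\Pr\Big[s-1<\frac\nu2\Big]+\frac2\nu\le\frac6\nu\le\frac{72}n.\tag{B.1}$$
The final bound also holds for $n=1$.

For $b\in\mathcal X^J$, let $g_{J,b}(z)$ be the average of $f(z,X_T,b)$ over the $(s-1)$-subsets $T$ of $B'\setminus J$. Give $b$ the weight
$$c_J(b)=|J|\log3+\#\big\{i\in J:b_i\notin\{X_i,\tilde X_i\}\big\}\cdot\log|\mathcal X| .$$
Summing one coordinate at a time shows that $\sum_be^{-c_J(b)}\le1$. Define
$$\Phi:=\Big\{\mathbb E_\omega\,g_{J,b(\omega)}:\ b(\omega)\in\mathcal X^J,\ \ \mathbb E_\omega\,c_J(b(\omega))\le4n\ell\Big\}.$$

Every $\varphi_{S,x'}$ in the definition of $\Delta_k$ belongs to $\Phi$. To see this, let $b(\omega)$ list the values of the draws that are not free. The expected number of drawn indices with $x_i'\ne X_i$ is at most $4\eta n+1$, so
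$$\mathbb E_\omega\,c_J(b(\omega))\le n\log3+(4\eta n+1)\log|\mathcal X|\le4n\ell .$$

*Step 2: symmetrization and contraction.* The class $\Phi$ contains these response functions for every value of the copies $\tilde X_i$. By Jensen's inequality,
$$\mathbb E\sup_{x',\tau}(P_B-D)(\varphi_{S,x'}\vee\tau)\le\mathbb E\sup_{\varphi\in\Phi,\,\tau}\frac1{|B|}\sum_{i\in B}\big[(\varphi(X_i)\vee\tau)-(\varphi(\tilde X_i)\vee\tau)\big].$$
The class $\Phi$ is unchanged when $X_i$ and $\tilde X_i$ are exchanged for any $i\in B$. We may therefore insert independent signs $\sigma_i$, and the right side is at most
$$2\,\mathbb E\sup_{\varphi\in\Phi,\,\tau}\frac1{|B|}\sum_{i\in B}\sigma_i\big(\varphi(X_i)\vee\tau\big).$$
Write $\varphi\vee\tau=\tau+(\varphi-\tau)_+$ and apply contraction conditionally on the data. Since $\mathbb E|\sum_{i\in B}\sigma_i|\le\sqrt{|B|}$, the last display is at most
$$2\mathfrak R+\frac4{\sqrt{|B|}},\qquad\text{where}\quad\mathfrak R:=\mathbb E\sup_{\varphi\in\Phi}\frac1{|B|}\sum_{i\in B}\sigma_i\varphi(X_i).\tag{B.2}$$

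*Step 3: bounding $\mathfrak R$.* Put $\kappa=n\sqrt{\ell/k}\le1$. Fix $\omega$, and condition on $(X_i,\tilde X_i)_{i\in J}$. This fixes the weights $c_J$, while the points outside $J$ remain independent with law $D$.

We have $|B'\setminus J|\ge k/3-n\ge k/4\ge4s$. Lemma 2 with $h_b=f(\cdot,b)$ gives
$$\mathbb E\max_b\Big\{\mathrm{Var}_D(g_{J,b})-\frac{24c_J(b)}k\Big\}\le\frac2s.\tag{B.3}$$

Next condition also on the points in $B'$, which fixes the functions $g_{J,b}$. For $g:\mathcal X\to[0,1]$, the bound $\cosh t\le1+t^2$ on $[-1,1]$ gives
$$\mathbb E\,e^{\kappa\sigma(g(X)-Dg)}\le e^{\kappa^2\mathrm{Var}_D(g)}.$$
Apply (A.1), divide by $\kappa|B|$, and use $|B|\ge k/3$ to obtain
$$\mathbb E\max_b\Big\{\frac1{|B|}\sum_{i\in B\setminus J}\sigma_i\big(g_{J,b}(X_i)-Dg_{J,b}\big)-\kappa\,\mathrm{Var}_D(g_{J,b})-\frac{3c_J(b)}{\kappa k}\Big\}\le0.\tag{B.4}$$

Restoring the indices in $B\cap J$ costs at most $n/|B|$. Removing the centering costs at most $|\sum_{i\in B}\sigma_i|/|B|$. Adding $\kappa$ times (B.3) to (B.4) therefore gives
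$$\mathbb E\max_b\Big\{\frac1{|B|}\sum_{i\in B}\sigma_ig_{J,b}(X_i)-\frac{27c_J(b)}{\kappa k}\Big\}\le\frac{2\kappa}s+\frac{3n}k+\sqrt{\frac3k}.$$

Finally, average over $\omega$. By (B.1) and the weight constraint in the definition of $\Phi$,
$$\mathfrak R\le\frac{144\kappa}n+\frac{108\,n\ell}{\kappa k}+\frac{3n}k+\sqrt{\frac3k}\le C\sqrt{\frac\ell k}.$$
Together with (B.2), this proves the lemma. ∎

## Appendix C: Proof of Theorem 3

*The testing problem.* Set
$$N=\Big\lfloor\frac n3\Big\rfloor,\quad G=\Big\lfloor\frac{\eta N}{20}\Big\rfloor,\quad h=\Big\lfloor\log_2\frac{|\mathcal X|}n\Big\rfloor,\quad M=Gh,\quad a=2\eta-3\zeta,\quad\mu=480\zeta .$$
The assumptions imply $G\ge\eta N/40$, $N\zeta^2\ge100$, $a\le1/2$, $\mu<1$, and $M\ge\eta n\log|\mathcal X|/C$.

We use three kinds of points:

- *data points* $(g,j,b)\in[G]\times[h]\times\{\pm1\}$, where we call $(g,j)$ the cell and $b$ the bit;
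- *descriptions* $(g,v)\in[G]\times\{\pm1\}^h$;
- one *blank* point.

There are at most $n2^h\le|\mathcal X|$ such points, so we may regard them as elements of $\mathcal X$.

The null hypothesis is the single distribution $D_0$. It gives mass $a$ to the blank and spreads the rest uniformly over the data points.

The alternative consists of the distributions $D_w$ for $w\in\{\pm1\}^{G\times h}$. Under $D_w$, each description $(g,w_g)$ has mass $a/G$, and the data point $(g,j,b)$ has mass
$$\frac{(1-a)(1+\mu bw_{gj})}{2M}.$$

*Proof of part 1.* The test uses three disjoint batches of $N$ samples.

1. Let $\hat p$ and $\hat q$ be the frequencies of blanks and descriptions in the first batch. If $\hat p>\eta+\zeta$ or $\hat q<\eta-4\zeta$, output $0$. Otherwise, if $\hat q>\eta+\zeta$ or $\hat p<\eta-4\zeta$, output $1$.
2. For each $g$, let $\hat w_g$ be the vector in the first description $(g,\cdot)$ of the second batch. Let $\hat w_g=0$ if there is none.
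3. Define $t(g,j,b)=b\hat w_{gj}$ on data points and $t=0$ elsewhere. Output $1$ if the mean of $t$ on the third batch exceeds $15\zeta$, and output $0$ otherwise.

Let $D$ be the true distribution and $Q$ its contamination. Let $p$ and $q$ be the masses of the blank and of the descriptions under $Q$. By Chebyshev's inequality, $|\hat p-p|\le\zeta$ and $|\hat q-q|\le\zeta$ except with probability $1/200$. Assume that both inequalities hold.

Under the alternative, $p\le\eta$ and $q\ge\eta-3\zeta$. Under the null, $q\le\eta$ and $p\ge\eta-3\zeta$. So the first step makes no mistake, and the test continues only if
$$p,q\in[\eta-5\zeta,\ \eta+2\zeta].$$

In that case, one of the two sets (the blank, or the descriptions) has gained mass at least $\eta-5\zeta$, and the other has lost at least that much. The positive and negative parts of $Q-D$ each have total mass at most $\eta$. Therefore
$$\sum_{x\text{ a data point}}|Q(x)-D(x)|\le10\zeta.\tag{C.1}$$
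Under the null, $D_0t=0$ for every $\hat w$, so $Qt\le10\zeta$.

Now suppose that $D=D_w$. Descriptions other than the $(g,w_g)$ have total mass at most $5\zeta$, by the same accounting. The numbers $q_g=\min\{Q(g,w_g),a/G\}$ satisfy
$$q_g\le\frac{2\eta}G,\qquad\sum_gq_g\ge a-\eta\ge0.9\eta.$$
Hence at least $G/4$ values of $g$ have $q_g\ge\eta/(2G)$.

Let $U$ count those values of $g$ whose correct description is missing from the second batch. Let $W$ count the incorrect descriptions in that batch. Then
$$\mathbb E(U+W)\le e^{-10}G+5\zeta N\le2.5\cdot10^{-4}\,G .$$
By Markov's inequality, $U+W\le G/20$ except with probability $1/200$. On this event,
$$\frac{\langle\hat w,w\rangle}M\ge\frac14-\frac{U+2W}G\ge\frac18,\qquad D_wt=(1-a)\mu\frac{\langle\hat w,w\rangle}M\ge30\zeta .$$
By (C.1), $Qt\ge20\zeta$.

The mean on the third batch differs from $Qt$ by less than $5\zeta$, except with probability $1/(25N\zeta^2)\le1/2500$. The total error is less than $1/50$.

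*Proof of part 2.* Put $\eta'=\eta-\gamma$, so that $2\eta'\ge a+\zeta$. Draw $w$ uniformly and $S_1\sim D_w^m$. We couple $S_1$ with a sample $S_0\sim D_0^m$.

Place a blank in $S_0$ wherever $S_1$ has a description. The number $T$ of these positions has law $\mathrm{Bin}(m,a)$. At the other positions, use the same cells in both samples. The positions and cells are independent of $w$.

Reveal the bits of $S_1$ in order, without revealing $w$ or the descriptions. The next bit in a cell $e$ has conditional mean $\mu\,\mathbb E[w_e\mid\text{earlier bits}]$. Couple it maximally with a conditionally uniform bit, and use that bit in $S_0$. Then $S_0\sim D_0^m$, and the two bits differ with conditional probability
$$\frac\mu2\,\big|\mathbb E[w_e\mid\text{earlier bits}]\big|.$$

Suppose that $j$ earlier bits lie in the cell $e$. The expectation of the absolute value above is the total variation distance between the laws of these bits under $w_e=1$ and $w_e=-1$. These laws have Hellinger affinity $(1-\mu^2)^{j/2}$, so the distance is at most $\sqrt{1-(1-\mu^2)^j}\le\mu\sqrt j$. Since $\mathbb Ej\le m/M$, the number $F$ of differing bits satisfies
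$$\mathbb EF\le\frac{m\mu^2}2\sqrt{\frac mM},\qquad\Pr\Big[F>\frac{\zeta m}4\Big]\le C\zeta\sqrt{\frac mM}\le C\sqrt{c_0}.\tag{C.2}$$

We have $d_H(S_0,S_1)=T+F$. On the event
$$E=\{T+F\le2\lfloor\eta'm\rfloor\},$$
the two samples have a common adaptive $\eta'$-contamination, obtained by dividing the differing positions between them. For any test, the error under $D_0$ and the average error under $D_w$ thus sum to at least $\Pr[E]$. It remains to bound $\Pr[E]$ from below.

There is a universal $p_0>0$ such that
$$\Pr\big[T\le\max\{0,am-2\}\big]\ge p_0\qquad\text{for all }m\ge1\text{ and }a\le\tfrac12.\tag{C.3}$$
When $am$ exceeds a large constant, this follows from the Berry–Esseen theorem. Otherwise it follows from $\Pr[T=0]\ge4^{-am}$. Choose $c_0$ so that the last bound in (C.2) is at most $\min\{p_0/2,\,0.04\}$.

Suppose that the event in (C.3) holds and $F\le\zeta m/4$. If $T\le am-2$, then $T+F\le2\eta'm-2$. If $T=0$, then $T+F\le\lfloor\eta'm\rfloor$. In both cases $E$ holds. Hence $\Pr[E]\ge p_0/2$, and the worst-case error is at least $\delta_0:=p_0/4$.

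If $m\ge n$, Chebyshev's inequality gives
$$\Pr\Big[T>am+\frac{\zeta m}4\Big]\le\frac4{\zeta^2m}\le0.01 .$$
With probability at least $0.95$, we then have $T+F\le2\eta'm-\zeta m/2\le2\eta'm-2$. The worst-case error is at least $0.475$. ∎

## Appendix D: Proof of Corollary 3

Part 1 uses the following case of the main theorem of [5]. It corresponds to the cost of degree two that charges $1/\eta$ for moving a point to a fixed point $x_0$.

**Proposition 1** (Blanc and Valiant). *For all $n$ and $\varepsilon>0$, there is $m=O(n^4/\varepsilon^4)$ such that, for every domain $\mathcal X$, point $x_0\in\mathcal X$, function $f:\mathcal X^n\to\{0,1\}$ and distribution $D$,*
$$\mathbb E_{S\sim D^m}\max_{S'}\ \mathbb E\,f(\text{a random $n$-subsample of }S')\le\sup_Q\mathbb E_{Q^n}f+\varepsilon .$$
*Here $S'$ is obtained from $S$ by overwriting at most $\eta m$ entries with $x_0$, and $Q$ is obtained from $D$ by moving mass at most $\eta$ to $x_0$.*

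*Proof of part 1.* Take a majority over a constant number of batches, and then round the acceptance probability to $0$ or $1$. This gives a deterministic test with $O(n)$ samples and error at most $1/20$ under oblivious $\eta$-contamination.

Say that a sample *supports* an answer if, after any overwriting allowed in Proposition 1, the test gives that answer on more than half of the subsamples. Apply the proposition with $\varepsilon=1/20$ to the indicator of a wrong answer. By Markov's inequality, a clean sample supports the correct answer with probability at least $4/5$.

Two samples at distance at most $2\eta'm\le\eta m$ become equal when their differing entries are overwritten. So they cannot support different answers. It suffices to output the answer supported by any sample within distance $\eta'm$ of the input.

*Proof of part 2.* Fix $a\in(\eta,2\eta')$. Use the construction of Appendix C with this $a$, with $G=1$ and with $\mu=1$, for all $h\ge1$ on disjoint domains. The null hypothesis contains the distributions $D_0$ for all $h$, and the alternative contains all the $D_w$.

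For a description $v$, let $t_v(1,j,b)=bv_j$ on the data points of its own domain, and let $t_v=0$ elsewhere. The oblivious test collects the descriptions in the first half of its sample. It outputs $1$ if some collected $v$ has mean $t_v$ greater than $2/5$ on the second half.

Under a contamination $Q$ of $D_w$, the description $w$ has mass at least $a-\eta>0$, and $Qt_w\ge1-a-2\eta\ge3/5$. Under a contamination of a null distribution, $Qt_v\le2\eta\le1/5$ for all $v$. By Hoeffding's inequality and a union bound over at most $n$ descriptions, the error tends to zero uniformly in $h$.

For the adaptive lower bound, fix $m$ and use the coupling of Appendix C. We have $F=0$ unless some cell occurs twice, which has probability at most $m^2/h$. Letting $h\to\infty$ shows that the worst-case error of every test is at least
$$\frac12\Pr\big[\mathrm{Bin}(m,a)\le2\lfloor\eta'm\rfloor\big].$$
This is at least $\delta_0$ by (C.3). It tends to $1/2$ as $m\to\infty$, because $a<2\eta'$. ∎
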